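# The Approximation Threshold for Constrained Stationary Nash Equilibria in Stochastic Graph Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider turn-based stochastic games with terminal rewards in $[0,1]$, played with stationary strategies. Asadi, Brice, Chatterjee and Thejaswini introduced the following promise problem: knowing that some Nash equilibrium meets given payoff constraints, find an $\varepsilon$-Nash equilibrium that meets them up to $\varepsilon$. They proved its decision version NP-hard for exponentially small $\varepsilon$. We determine how large $\varepsilon$ must be for this hardness to disappear.

Suppose that the game is stopping, or that all constraints are lower bounds. Then, with $k\ge2$ players, the problem is NP-hard for every fixed $\varepsilon<1-1/k$ and solvable in polynomial time for $\varepsilon\ge1-1/k$. Hardness holds for games of constant expected duration, where allowing memory would make the problem easy.

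Without either assumption, the problem with three or more players is NP-hard for every fixed $\varepsilon<1$. With two players, it is NP-hard for every fixed $\varepsilon<1/2$, and reduces to solving two zero-sum games for $\varepsilon\ge1/2$.

Finally, we drop the constraints. We give a two-player game with no stationary $1/100$-Nash equilibrium, and show that it is NP-hard to distinguish such games from two-player games with an exact stationary equilibrium.

## 1 Introduction

When a system consists of self-interested components in a random environment, its designer needs a joint behaviour that is both stable and good enough. Stochastic games on graphs make this precise: one asks for a Nash equilibrium (NE) whose payoffs satisfy given constraints. With unrestricted strategies, this question is undecidable [UW11a]. With stationary strategies, which randomise but keep no memory, it is $\exists\mathbb R$-complete [HS20].

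Asadi, Brice, Chatterjee and Thejaswini [ABCT25] proposed to tolerate an error $\varepsilon$ in both the incentives and the constraints. They placed the resulting search problem in $\mathsf{FNP}^{\mathsf{NP}}$ and proved its decision version NP-hard, even for two players. Their reductions need an exponentially small $\varepsilon$, whereas the purpose of the relaxation is to ignore gains below a realistic tolerance, say one percent. Their results leave room for an efficient algorithm at every such tolerance. In normal-form games with a fixed number of players, a fixed tolerance does bring the constrained problem down to quasi-polynomial time [LMM03].

**Our setting.** We ask which tolerances make the problem of [ABCT25] tractable. Games are turn-based, terminal rewards lie in $[0,1]$, and infinite plays pay $0$. Strategies are stationary unless we say otherwise. A game is *stopping* if it terminates almost surely however it is played.

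**Our results.** We locate the threshold for every number $k\ge 2$ of players (Theorems 3, 7 and 12).

| Instances | Players | NP-hard for each fixed | Algorithm |
|---|---|---|---|
| Stopping games, or lower constraints only | $k\ge2$ | $\varepsilon<1-1/k$ | Polynomial time for $\varepsilon\ge1-1/k$ |
| All | $k=2$ | $\varepsilon<1/2$ | Polynomial time plus two zero-sum games, for $\varepsilon\ge1/2$ |
| All | $k\ge3$ | $\varepsilon<1$ | Trivial for $\varepsilon=1$ |

The algorithm in the first row never looks at who controls which vertex. Thus, unless $\mathsf P=\mathsf{NP}$, no efficient analysis of the players' incentives can improve on its worst-case guarantee. For that row we also find the exact trade-off when the constraints have their own tolerance $\delta\le\varepsilon$: the problem is easy if $\delta\ge(k-1)(1-\varepsilon)$, and NP-hard otherwise. In particular, if the constraints must hold exactly, it is NP-hard for every $\varepsilon<1$, already with two players.

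This hardness is caused by stationarity. Our hard stopping games have constant expected duration. For such games and fixed $k$, an $\varepsilon$-NE *with memory* that meets the constraints up to $\varepsilon$ can be found in time polynomial in the input and $1/\varepsilon$ (Proposition 11).

Hardness at a constant tolerance even survives the removal of all constraints. Two-player games need not have a stationary $1/100$-NE, and it is NP-hard to distinguish those that have none from those with an exact stationary NE (Theorem 13). We do not claim that this last constant is optimal.

### Technical overview

**Upper bound.** The payoff vectors of terminating stationary profiles form a polytope. A player who receives a $1/k$ share of her largest possible payoff cannot gain more than $1-1/k$. Helly's theorem shows that these $k$ incentive bounds are compatible with the relaxed constraints, so linear programming finds a suitable profile.

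**Lower bound.** We make this crude estimate tight. The game is played in rounds, and in each round player 1 selects a literal from a random clause. The play then crosses a *gate* belonging to that literal. Player 1 is paid only after very many rounds, so the gates she uses often must be almost surely open.

Each other player can divert the play to the gate of the opposite literal, gaining a small chance of a prize on the way. If that gate is closed, the diversion does not pay. If it is open, she can repeat the diversion until she wins the prize. A stationary gate cannot tell how it was entered. Hence, for an unsatisfiable formula, paying player 1 gives *every* other player a deviation worth almost $1$, while the total payoff available is about $1$.

**No constraints.** We attach this game to a gadget with four controlled vertices. The gadget can be stable only if player 1 earns a substantial payoff in the attached game.

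**Related work.** The outline of our reductions, with one player selecting literals and others objecting, comes from Ummels and Wojtczak [UW11b] and from [ABCT25]. What we add is the amplification through shared gates. The flow description of payoffs is classical; see Etessami, Kwiatkowska, Vardi and Yannakakis [EKVY08].

The constant $1-1/k$ is familiar from simple algorithms for unconstrained normal-form games [DMP09, BGR08]. The closest analogue of our threshold is due to Austrin, Braverman and Chlamtáč [ABC13]. They show that $1/2$ is the threshold for high-value approximate equilibria of bimatrix games, assuming that planted cliques are hard to find.

In discounted turn-based games, unconstrained stationary equilibria always exist, and approximating them from every state is PPAD-hard for a small constant error [DGZ23, HN25]. When memory is allowed, Brice, Henzinger and Thejaswini [BHT26] prove the approximate constrained problem PSPACE-hard in stopping games, using an unbounded number of players. Bose, Ibsen-Jensen and Totzke [BIT24] obtain hardness of approximation from partial information.

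Games in our model can lack a stationary NE [KFSV09, UW11a], but the examples we know use three players. Two-player counterexamples are known in other models: for exact equilibria with safety objectives [HR19], and for $\varepsilon$-equilibria in recursive games, which allow rewards of either sign [FTV96].

## 2 Preliminaries

**Definition 1 (Game).** A *game* with players $1,\dots,k$ consists of a finite directed graph $(V,E)$, an initial vertex $v_0$, and the following data.

- Each vertex $t$ without successors is *terminal* and carries a rational reward vector $\mu(t)\in[0,1]^k$.
- Every other vertex is either *controlled* by one player or *stochastic*.
- Each stochastic vertex $v$ has positive rational probabilities $p(vw)$ on its outgoing edges, summing to $1$.

A play that ends in $t$ pays $\mu(t)$. An infinite play pays $0$ to everyone.

**Strategies and payoffs.** A stationary strategy assigns a distribution over successors to each vertex of its player. It is *pure* if it does not randomise. A *profile* consists of one strategy per player.

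For a fixed profile, let $u_i(v)$ be player $i$'s expected payoff from $v$. Let $d_i(v)$ be the largest payoff she can obtain from $v$ by changing her own strategy. Her *regret* at $v$ is $d_i(v)-u_i(v)$. We omit $v$ when $v=v_0$. The profile is an *$\varepsilon$-NE* if every regret at $v_0$ is at most $\varepsilon$, and an *NE* if this holds with $\varepsilon=0$.

We use standard facts about Markov decision processes [BK08, Chapter 10]. The function $d_i$ is the least non-negative solution of the Bellman equations, which take a maximum at the vertices of player $i$ and an expectation at other non-terminal vertices. One pure stationary strategy attains $d_i$ at all vertices, and memory does not help the deviator. In particular, $d_i=u_i$ everywhere if $u_i(v)\ge u_i(w)$ for every edge $vw$ leaving a vertex of player $i$.

The *duration* of a game is the supremum, over all profiles with or without memory, of the expected number of moves from $v_0$.

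**Problem.** Constraints are rational vectors $\bar x\le\bar y$ in $[0,1]^k$. We speak of *lower constraints only* when $\bar y=(1,\dots,1)$. An *$(\varepsilon,\delta)$-solution* is a stationary $\varepsilon$-NE with $x_i-\delta\le u_i\le y_i+\delta$ for all $i$. Tolerances are always rational.

**Problem 2 (The $(\varepsilon,\delta)$-problem).** Given a game and constraints, distinguish between:

1. *positive* instances, which have a $(0,0)$-solution;
2. *negative* instances, which have no $(\varepsilon,\delta)$-solution.

The *functional* version asks for an $(\varepsilon,\delta)$-solution of a positive instance. The problem of [ABCT25] is the case $\delta=\varepsilon$.

## 3 Finding equilibria at the threshold

This section proves the following upper bound.

**Theorem 3.** *Let $k\ge2$ and $(k-1)(1-\varepsilon)\le\delta\le\varepsilon\le1$. For stopping games, and for arbitrary games with lower constraints only, the $(\varepsilon,\delta)$-problem and its functional version are solvable in polynomial time. The numbers $k,\varepsilon,\delta$ may be part of the input.*

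First replace each vertex from which no terminal is reachable by a terminal with zero rewards. This changes no payoff. If $v_0$ is now terminal, the instance is trivial, so assume it is not.

Call a profile *proper* if it reaches a terminal almost surely from $v_0$. Let $K\subseteq[0,1]^k$ be the set of payoff vectors of proper stationary profiles.

**Lemma 4.** *If a stationary profile has payoff vector $u$ and fails to terminate with probability $\pi$, then some $u'\in K$ satisfies $u_i\le u'_i\le u_i+\pi$ for all $i$.*

*Proof.* Let $W$ be the set of vertices from which the profile cannot reach a terminal. Switch to the uniform distribution at all controlled vertices of $W$. From any vertex of $W$, the play can now leave $W$. From any other vertex, the old profile has a path to a terminal, and this path avoids $W$. So the new profile is proper.

The two profiles agree until $W$ is entered. That event has probability $\pi$, and it previously paid $0$. ∎

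A *flow* assigns a number $f_{vw}\ge0$ to each edge. Writing $f_v=\sum_w f_{vw}$, we require
$$f_v=\mathbf 1_{v=v_0}+\sum_{w} f_{wv}\quad(v\text{ non-terminal}),\qquad f_{vw}=p(vw)f_v\quad(v\text{ stochastic}).$$
Its *payoff* is $\sum_t\mu(t)\sum_v f_{vt}$, where $t$ ranges over the terminals.

**Lemma 5.** *The set $K$ is the set of payoffs of flows, and is therefore a polytope. From a rational flow one can compute in polynomial time a proper stationary profile with the same payoff.*

*Proof.* Under a proper profile, the expected numbers of edge traversals are finite and form a flow with the same payoff.

Conversely, let $f$ be a flow, and let $R$ be the set of vertices reachable from $v_0$ along edges of positive flow. Every non-terminal $v\in R$ has $f_v>0$. Play $vw$ with probability $f_{vw}/f_v$ at these vertices, and play arbitrarily elsewhere. The vertices reached by this profile are those of $R$.

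No flow goes from $R$ to its complement. Summing the conservation equations over the non-terminal vertices outside $R$ shows that no flow leaves that set either. We may thus restrict $f$ to $R$.

Suppose that the profile never leaves some non-empty set $B\subseteq R$ of non-terminal vertices. Summing the equations over $B$ shows that $v_0\notin B$ and that no flow enters $B$, which contradicts $B\subseteq R$. So the profile is proper. The conservation equations of its Markov chain on $R$ then have a unique solution, the expected numbers of visits. Hence the profile has the payoff of $f$. ∎

Let $M_i=\max_{w\in K}w_i$, and fix $b^i\in K$ with $b^i_i=M_i$. By Lemma 4, no stationary profile pays player $i$ more than $M_i$, so $d_i\le M_i$ in every profile. By Lemma 5, we can compute the numbers $M_i$ and then solve the linear program
$$w\in K,\qquad w_i\ge M_i-\varepsilon,\qquad x_i-\delta\le w_i\le y_i+\delta\quad(1\le i\le k).\tag{LP}$$
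Every feasible point yields an $(\varepsilon,\delta)$-solution.

**Lemma 6.** *Let $k,\varepsilon,\delta$ be as in Theorem 3. If some $u\in K$ satisfies $\bar x\le u\le\bar y$, then (LP) is feasible.*

*Proof.* Put $\lambda=1-\varepsilon$. The hypotheses give $\lambda\le(k-1)\lambda\le\delta$ and $k\lambda\le1$. Consider $K$ together with the $3k$ half-spaces
$$w_i\ge M_i-\varepsilon,\qquad w_i\ge u_i-\delta,\qquad w_i\le u_i+\delta .$$
A common point of these sets solves (LP). By Helly's theorem, finitely many convex sets in $\mathbb R^k$ have a common point if every $k+1$ of them do.

All the half-spaces contain $u+(\delta,\dots,\delta)$, because $\delta\ge\lambda\ge M_i-\varepsilon$. It remains to intersect $K$ with any $k$ half-spaces. Let $I$ be the set of players whose half-space $w_i\ge M_i-\varepsilon$ is among those chosen, and take
$$w=\lambda\sum_{i\in I}b^i+(1-\lambda|I|)\,u\in K.$$
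For $i\in I$ we have $w_i\ge\lambda M_i\ge M_i-\varepsilon$. If any other half-space was chosen, then $|I|\le k-1$, and so $\|w-u\|_\infty\le(k-1)\lambda\le\delta$. ∎

*Proof of Theorem 3.* The algorithm answers *yes* exactly when (LP) is feasible, and then returns the corresponding profile.

*Soundness.* The returned profile is an $(\varepsilon,\delta)$-solution, so negative instances are rejected.

*Completeness.* Take a $(0,0)$-solution. In a stopping game, its payoff vector lies in $K$. With lower constraints only, Lemma 4 gives a point of $K$ that still meets the constraints. In both cases Lemma 6 applies. ∎

Applying Lemma 6 with vacuous constraints also shows that every game with $k\ge2$ players has a stationary $(1-1/k)$-NE, computable in polynomial time.

## 4 A matching lower bound

We now show that Theorem 3 is optimal, unless $\mathsf P=\mathsf{NP}$.

**Theorem 7.** *Fix $k\ge2$ and $0\le\delta\le\varepsilon$ with $\delta<(k-1)(1-\varepsilon)$. The $(\varepsilon,\delta)$-problem with $k$ players is NP-hard, even under all of the following restrictions:*

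- *the game is stopping, and its duration is bounded by a constant depending only on $k,\varepsilon,\delta$;*
- *the only constraint is $u_1\ge1$;*
- *positive instances have a pure $(0,0)$-solution, which for $k\ge3$ is an NE from every vertex.*

*In particular, the $(\varepsilon,\varepsilon)$-problem is NP-hard for every fixed $\varepsilon<1-1/k$.*

*Proof.* By the PCP theorem [ALMSS98], there is a rational constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. Let $\varphi$ be a 3-CNF formula with $m$ clauses.

**Construction of the game $\mathcal G_\varphi$.** Let $\alpha\in(0,1)$ be a rational parameter, chosen below. Put
$$\beta=\frac{\gamma}{2(k-1)},\qquad\theta=\frac{\alpha^2\beta}{2},\qquad\tau=\frac{\alpha\theta\beta}{2}.$$
We call players $2,\dots,k$ *auditors*. Each auditor $j$ has a *keeper*. If $k\ge3$, this is the next auditor in cyclic order. If $k=2$, it is player 1.

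In the table below, $j$ ranges over the auditors, $C$ over the clauses, and $L$ over both literals of each variable of $\varphi$.

| Vertex | Controlled by | Successors |
|---|---|---|
| $v_0$ | chance | $t_\star$ with probability $\tau$, otherwise a uniformly random $(j,C)$ |
| $(j,C)$ | player 1 | $(j,L)$ for each $L\in C$ |
| $(j,L)$ | auditor $j$ | $g_{j,L}$ (*pass*) or $\ell_{j,L}$ (*challenge*) |
| $\ell_{j,L}$ | chance | $t_j$ with probability $\alpha$, otherwise $g_{j,\neg L}$ |
| gate $g_{j,L}$ | keeper of $j$ | $v_0$ or $\bot_j$ |

The terminals pay as follows.

| Terminal | Player 1 | Auditor $j$ | Other auditors |
|---|---|---|---|
| $t_\star$ | $1$ | $\alpha$ | $\alpha$ |
| $t_j$ | $0$ | $1$ | $0$ |
| $\bot_j$ | $0$ | $0$ | $\alpha$ |

A *round* starts at $v_0$ and lasts until the play returns to $v_0$ or terminates. It has at most five moves, and ends the game with probability at least $\tau$. So the game is stopping, with duration at most $5/\tau$.

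The next two propositions are proved in Appendix A. They hold for every $\gamma\in(0,1]$.

**Proposition 8.** *If $\varphi$ is satisfiable, then $\mathcal G_\varphi$ has a pure stationary NE with payoff vector $(1,\alpha,\dots,\alpha)$. If $k\ge3$, it is an NE from every vertex.*

**Proposition 9.** *Suppose that every assignment falsifies at least a fraction $\gamma$ of the clauses. Then, in every stationary profile with $u_1\ge\alpha$, some auditor has regret at least*
$$1-2\alpha-\frac{1-u_1}{k-1}.$$

The hypotheses of the theorem imply $\delta\le\varepsilon<1$. We can therefore choose a constant $\alpha\le1-\delta$ such that
$$1-2\alpha-\frac{\delta}{k-1}>\varepsilon.$$
By Proposition 8, satisfiable formulas give positive instances. For formulas on the other side of the gap, an $(\varepsilon,\delta)$-solution would have $u_1\ge1-\delta\ge\alpha$, and Proposition 9 would give a regret above $\varepsilon$. These formulas therefore give negative instances. ∎

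The PCP theorem serves only to make the duration constant. With $\gamma=1/m$, the same proof reduces from ordinary 3SAT. The game then has $O(km)$ vertices and edges, and for fixed $k$ its numbers have $O(\log m)$ bits. The sparsification lemma [IPZ01] gives the following consequence.

**Corollary 10.** *Fix $k,\varepsilon,\delta$ as in Theorem 7. Under the Exponential Time Hypothesis, the $(\varepsilon,\delta)$-problem on games with $n$ vertices cannot be solved in time $2^{o(n)}$ times a polynomial in the input length.*

**The role of memory.** For comparison, we record what happens when stationarity is dropped. The proof, in Appendix A, is a standard backward induction on sets of continuation payoffs, in the spirit of [APS90]. We claim no novelty for the method.

**Proposition 11.** *Fix $k$. Given a positive instance, a bound $H$ on its duration, and $\varepsilon>0$, one can compute a finite-memory $\varepsilon$-NE that meets the constraints up to $\varepsilon$, in time polynomial in the input length, $H$ and $1/\varepsilon$.*

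## 5 About upper constraints and infinite plays

One case remains: games that need not stop, with upper constraints. Here the payoffs of stationary profiles need not form a convex set. A player who can leave a cycle with some fixed probability at each visit leaves it either never or almost surely. This raises the threshold for three or more players, but not for two.

**Theorem 12.** *Consider the $(\varepsilon,\varepsilon)$-problem on arbitrary instances.*

1. *For fixed $k\ge3$, it is NP-hard for every fixed $\varepsilon<1$, even without stochastic vertices.*
2. *For $k=2$, it is NP-hard for every fixed $\varepsilon<1/2$. For $\varepsilon\ge1/2$, both versions are solvable in polynomial time, given optimal strategies in two zero-sum turn-based stochastic games. In that range, a language in $\mathsf{NP}\cap\mathsf{coNP}$ separates the positive instances from the negative ones.*

Asadi and Ibsen-Jensen [AI26] have recently announced a polynomial-time algorithm for approximating the values of zero-sum stochastic games. We do not rely on it.

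*Proof of item 1.* Take a 3-CNF formula with clauses $C_1,\dots,C_m$, and put $C_{m+1}=C_1$. The game starts at a vertex $C_1$ and has the following moves.

- At $C_r$, player 1 selects a vertex $(C_r,L)$ with $L\in C_r$.
- The vertex $(C_r,L)$ belongs to player 2 if $L$ is positive, and to player 3 otherwise. Its successors are $C_{r+1}$ and a vertex named after the variable of $L$.
- At a variable vertex, player 1 moves to $e_2$ or $e_3$.
- At $e_i$, player $i$ moves to $C_1$ or to the unique terminal $t$, which pays $1$ to everyone.

Further players control no vertices. The constraints require all payoffs to be $0$. Every cycle passes through $C_1$, so every stationary profile reaches $t$ with probability $0$ or $1$. For $\varepsilon<1$, an $(\varepsilon,\varepsilon)$-solution is thus exactly a profile in which $t$ is unreachable, even after a unilateral deviation.

Given a satisfying assignment, let player 1 select true literals. Let her move to $e_3$ from true variables and to $e_2$ from false ones. Players 2 and 3 always move to clause vertices. By deviating, player 1 can reach no variable vertex, player 2 can reach only true variables, and player 3 only false ones. So no deviator reaches $t$, and the instance is positive.

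Conversely, take an $(\varepsilon,\varepsilon)$-solution. It never visits $e_i$, since player $i$ could move from there to $t$. Hence it visits no variable vertex, and it visits every clause. For each clause, pick a literal selected with positive probability.

Suppose that both $x$ and $\neg x$ are picked. From the vertex $x$, the profile moves to some $e_i$ with positive probability. Player $i$ controls one of the two picked occurrences. She can move from there to $x$, and from $e_i$ to $t$, a contradiction. The picked literals are therefore consistent, and they satisfy the formula. ∎

*Proof of item 2.* Hardness follows from Theorem 7. For the upper bound, it suffices to treat $\varepsilon=1/2$.

Let $\mathrm{val}_i$ be the value of the zero-sum game in which the other player minimises the payoff of player $i$. Both sides have optimal pure stationary strategies, which can be guessed and verified in polynomial time [Con92].

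*Procedure.* Accept if either of the following tests succeeds:

- (LP) is feasible with $\varepsilon=\delta=1/2$;
- $x_i\le1/2$ and $\mathrm{val}_i\le\min(y_i,1/2)$ for both players.

The answer depends only on the input and the two values, so the accepted language is in $\mathsf{NP}\cap\mathsf{coNP}$.

*Soundness.* The first test yields a solution as in Section 3. If the second succeeds, let each player optimally minimise the other's payoff. Then $0\le u_i\le d_i=\mathrm{val}_i\le\min(y_i,1/2)$, so this profile is a $(1/2,1/2)$-solution.

*Completeness.* Let $u$ be the payoff vector of a $(0,0)$-solution. Then $\mathrm{val}_i\le u_i$. If $u_1,u_2\le1/2$, the second test succeeds.

Otherwise, say $u_1>1/2$. The play is then infinite with probability less than $1/2$. By Lemma 4, some $u'\in K$ has $u'_1>1/2$ and $u'_2\le u_2+1/2$. The point $g=(b^1+b^2)/2\in K$ satisfies $g_i\ge M_i-1/2$ for both players.

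Let $w$ be the first point on the segment from $u'$ to $g$ with $w_2\ge M_2-1/2$. The whole segment has first coordinate at least $M_1-1/2$. Hence $w_i\ge M_i-1/2\ge u_i-1/2$ for both players. Also $w_1\le1\le u_1+1/2$. Finally, either $w=u'$ or $w_2=M_2-1/2\le1/2$, and in both cases $w_2\le u_2+1/2$. So $w$ solves (LP). ∎

## 6 A lower bound without constraints

A constraint can be replaced by a gadget that has no equilibrium unless the constraint is roughly met. Two players suffice for this.

**Theorem 13.** *There is a two-player game with four controlled vertices and no stationary $1/100$-NE. Moreover, it is NP-hard to distinguish two-player games that have a pure stationary NE from two-player games that have no stationary $1/100$-NE.*

**Construction of the game $\mathcal N(\mathcal H)$.** Let $\mathcal H$ be a two-player game with initial vertex $z$. For each player $i$, with $j$ denoting the other player, add the following vertices.

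| Vertex | Controlled by | Successors or rewards |
|---|---|---|
| $a_i$ | player $i$ | $a_j$ (*wait*) or $c_j$ (*leave*) |
| $c_i$ | player $i$ | $s_i$ (*settle*) or $r_i$ (*gamble*) |
| $r_i$ | chance | $p_i$ with probability $1/16$, otherwise $a_i$ |
| $s_i$ | terminal | $1/2$ for $i$, and $1$ for $j$ |
| $p_i$ | terminal | $3/4$ for $i$, and $0$ for $j$ |

Add one more edge, from $c_1$ to $z$. The new initial vertex moves uniformly at random to $a_1,a_2,c_1,c_2$ or $z$.

Intuitively, somebody must leave, since waiting forever pays nothing. If only player $i$ leaves, then $j$ keeps gambling and $i$ gets nothing from the cycle. So $i$ settles at $c_i$, which makes $j$ want to leave as well. If both leave, each can secure $3/4$ by waiting and gambling. But when both gamble, they have only $3/4$ to share. Appendix B makes this argument quantitative.

**Lemma 14.** *In every stationary profile of $\mathcal N(\mathcal H)$ with $u_1(z)<1/4$, some player has regret above $1/20$ at one of $a_1,a_2,c_1,c_2$.*

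*Proof of Theorem 13.* A player's regret at the initial vertex is the average of her non-negative regrets at its five successors. In a $1/100$-NE, each of these is therefore at most $1/20$. Taking $\mathcal H$ to be a single terminal with zero rewards, Lemma 14 proves the first statement.

For the second, reduce from 3SAT and take $\mathcal H=\mathcal G_\varphi$ with $k=2$, $\gamma=1/m$ and $\alpha=1/20$.

Suppose that $\varphi$ is unsatisfiable. By Lemma 14, a $1/100$-NE must have $u_1(z)\ge1/4$. Proposition 9 then gives player 2 a regret of at least $u_1(z)-2\alpha\ge3/20$ at $z$, a contradiction.

Suppose that $\varphi$ is satisfiable. Play the NE of Proposition 8 in $\mathcal H$. Let player 1 leave at $a_1$ and move from $c_1$ to $z$. Let player 2 wait and gamble.

From $c_1$ and $z$, the payoffs are $(1,\alpha)$ and neither player can improve. From $a_1,a_2$ and $c_2$, they are $(0,3/4)$. From these three vertices, player 1 can only reach $p_2$ or cycle forever, and both pay her $0$. The alternatives of player 2 are $s_2$, the game $\mathcal H$, and cycling forever, each worth at most $1/2$ to her. So the profile is an NE. ∎

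## 7 Conclusion and discussion

Approximation does not make constrained stationary equilibria tractable at any tolerance below $1/2$, unless $\mathsf P=\mathsf{NP}$. For stopping games, and for lower constraints, the exact boundary is $1-1/k$. For arbitrary instances with three or more players, hardness persists at every fixed tolerance below $1$.

Theorem 7 and Proposition 11 also qualify the usual reason for restricting memory. Stationarity makes the exact problem decidable. But with a fixed number of players and bounded duration, it turns an approximation problem that is easy at every fixed tolerance into one that is hard at every tolerance below $1-1/k$.

We have not determined the threshold without constraints. Let $\varepsilon^*$ be the infimum of the tolerances for which every two-player game has a stationary $\varepsilon$-NE. Our results give $1/100\le\varepsilon^*\le1/2$. We do not know its value, nor whether deciding existence is NP-hard at every smaller tolerance.

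## A Appendix for Section 4

### A.1 Proof of Proposition 8

**Definition of the profile.** Fix a satisfying assignment. Player 1 selects a true literal in each clause. The gate $g_{j,L}$ leads to $v_0$ if $L$ is true, and to $\bot_j$ otherwise. Auditors pass at true literals and challenge at false ones. From $v_0$, the play ends almost surely in $t_\star$, so $u=(1,\alpha,\dots,\alpha)$.

**The auditors.** Fix an auditor $j$. We check that each of her moves maximises $u_j$ over the successors.

- If $L$ is true, passing at $(j,L)$ is worth $\alpha$. Challenging is worth $\alpha\cdot1+(1-\alpha)\cdot0=\alpha$, because the opposite gate leads to $\bot_j$.
- If $L$ is false, passing is worth $0$, so challenging is optimal.
- At a gate that she keeps for another auditor, both successors are worth $\alpha$ to her.

Hence $d_j=u_j$ at every vertex.

**Player 1.** She receives the largest possible payoff from $v_0$, so the profile is an NE. If $k\ge3$, she controls only the vertices $(j,C)$, and she receives $1$ from each of them. In that case $d_1=u_1$ at every vertex too. ∎

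### A.2 Proof of Proposition 9

Fix a stationary profile with $u_1\ge\alpha$. All rounds have the same distribution. Let $R$ be the probability that a round ends the game. Since $u_1=\tau/R$, we have
$$R\le\tau/\alpha=\theta\beta/2.\tag{1}$$

Fix an auditor $j$. Call a literal $L$ *open* if $g_{j,L}$ moves to $\bot_j$ with probability at most $\theta$. Call it *doubly open* if both $L$ and $\neg L$ are open.

**Claim 15.** *With probability at least $\beta$, a round visits some $(j,L)$ with $L$ doubly open.*

*Proof.* Suppose that a round visits $(j,L)$ with $L$ not open. It then ends the game with probability more than $\theta$ if $j$ passes, and at least $\alpha\ge\theta$ if she challenges. By (1), such visits have total probability at most $R/\theta\le\beta/2$.

Set a variable $x$ to true exactly when the literal $x$ is open. Every literal that is open but not doubly open is then true. So each literal of a falsified clause is either not open or doubly open.

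At least a fraction $\gamma$ of the clauses are falsified, and $\tau\le1/4$. A round therefore visits some $(j,C)$ with $C$ falsified with probability at least
$$\frac{(1-\tau)\gamma}{k-1}=2\beta(1-\tau)\ge\frac{3\beta}{2}.$$
Subtracting $\beta/2$ proves the claim. ∎

**Claim 16.** *We have $d_j\ge1-\alpha$.*

*Proof.* Let $j$ challenge at every doubly open literal, and keep her strategy elsewhere. This does not change the probability that a round visits any given $(j,L)$. By Claim 15, a round now ends in $t_j$ with probability at least $\alpha\beta$.

We bound the probability that it ends in another terminal. Rounds that avoid the modified vertices behave as before, and contribute at most $R$. The other rounds either end in $t_j$ or reach the gate of an open literal, and so contribute at most $\theta$. By (1), the total is at most $2\theta=\alpha^2\beta$. The play therefore ends in $t_j$ with probability at least
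$$\frac{\alpha\beta}{\alpha\beta+\alpha^2\beta}\ge1-\alpha.\qquad∎$$

Claim 16 holds for every auditor. In the original profile, the terminals $t_2,\dots,t_k$ have total probability at most $1-u_1$. So some $t_j$ has probability at most $(1-u_1)/(k-1)$. Every other terminal pays auditor $j$ at most $\alpha$. Thus
$$d_j-u_j\ge(1-\alpha)-\Big(\frac{1-u_1}{k-1}+\alpha\Big),$$
which proves the proposition. ∎

### A.3 Proof of Proposition 11

In this proof, profiles and deviations may use memory. Split vertices into chains so that all out-degrees are at most two. This multiplies the duration by at most $|V|$, and we update $H$ accordingly.

Cut every play after $N=\lceil8H/\varepsilon\rceil$ moves, paying $0$ if it has not ended. By Markov's inequality, this changes every payoff and every best deviation payoff at $v_0$ by at most $\varepsilon/8$.

Let $A_n(v)\subseteq[0,1]^{2k}$ be the set of pairs $(u,d)$ arising from profiles of the $n$-move game started at $v$. At a terminal $t$, it is $\{(\mu(t),\mu(t))\}$. At any other vertex, $A_0(v)=\{0\}$.

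Continuations after different first moves can be chosen independently. So the elements of $A_n(v)$ are obtained by choosing a pair $(u^w,d^w)\in A_{n-1}(w)$ for each successor $w$, and a distribution $q$ on the successors. The distribution is prescribed if $v$ is stochastic. The resulting pair is
$$u=\sum_w q_wu^w,\qquad d_i=\begin{cases}\max_w d^w_i&\text{if $i$ controls $v$,}\\ \sum_wq_wd^w_i&\text{otherwise.}\end{cases}$$

Put $\rho=1/\lceil24N/\varepsilon\rceil$. Run this recurrence with the players' probabilities restricted to multiples of $\rho$, and round each resulting coordinate down to a multiple of $\rho$. For each entry, store one way of producing it. Each table has at most $(1/\rho+1)^{2k}$ entries, so the computation takes polynomial time for fixed $k$.

The recurrence is $1$-Lipschitz in the successor pairs for the maximum norm, and each level adds an error of at most $2\rho$. The total error is at most $(2N+1)\rho\le\varepsilon/8$. Adding the error from the cut gives two facts about the final table at $v_0$.

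- The pair $(u,d)$ of any profile of the original game is within $\varepsilon/4$ of some entry.
- Each entry is within $\varepsilon/4$ of the pair of the finite-memory profile that follows the stored choices, and plays a fixed stationary profile after the cut.

A stationary NE is also an NE against deviations with memory. By the first fact, some entry satisfies $d_i-u_i\le\varepsilon/2$ for all $i$ and meets the constraints up to $\varepsilon/4$. By the second, any such entry gives the required profile. ∎

## B Appendix for Section 6

### Proof of Lemma 14

Suppose that $u_1(z)<1/4$, and that both players have regret at most $1/20$ at $a_1,a_2,c_1,c_2$. Call player $i$ *active* if she leaves at $a_i$ with positive probability. Throughout, $j$ denotes the player other than $i$.

**Claim 17.** *If $j$ is active, then $d_i\ge3/4$ at $a_1$, $a_2$ and $c_i$.*

*Proof.* If player $i$ always waits and always gambles, the play from these vertices ends almost surely in $p_i$. ∎

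**Claim 18.** *If $u_i(a_i)\le1/5$, then $u_j(a_j)>3/4$.*

*Proof.* We have
$$u_i(r_i)\le\frac1{16}\cdot\frac34+\frac{15}{16}\cdot\frac15=\frac{15}{64}<\frac14.$$
Since also $u_1(z)<1/4$, every move at $c_i$ other than settling is worth less than $1/4$ to player $i$. Settling is worth $1/2$, and her regret at $c_i$ is at most $1/20$. So she settles with probability more than $4/5$.

By leaving at $a_j$, player $j$ therefore obtains more than $4/5$. Hence $u_j(a_j)>4/5-1/20=3/4$. ∎

**No player is active.** All payoffs from $a_1$ and $a_2$ are $0$, which contradicts Claim 18.

**Only player $i$ is active.** From either $a_1$ or $a_2$, the play almost surely reaches $c_j$, and it never visits $c_i$. It eventually ends in $p_j$, ends in $s_j$, or enters $\mathcal H$; the last is possible only if $j=1$.

Let $q$ be the probability that it does not end in $p_j$. This probability is the same from both vertices. Then
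$$u_j(a_j)\le\tfrac34-\tfrac q4,\qquad u_i(a_i)\le q.$$
Claim 17 gives $d_j(a_j)\ge3/4$, so $q\le1/5$. Claim 18 then gives $u_j(a_j)>3/4$, a contradiction.

**Both players are active.** Claim 17 gives
$$u_1(a_1)+u_2(a_1)\ge2\left(\tfrac34-\tfrac1{20}\right)=\tfrac{28}{20}.\tag{2}$$
Let $q_i$ be the probability that player $i$ does not gamble at $c_i$. Since $u_i(r_i)\le d_i(r_i)\le d_i(c_i)$, we have
$$u_i(c_i)\le(1-q_i)\,d_i(c_i)+q_i/2.$$
By Claim 17, her regret at $c_i$ is thus at least $q_i/4$, and so $q_i\le1/5$.

Consequently, each visit to $c_i$ leads through $r_i$ to $p_i$ with probability at least $\frac45\cdot\frac1{16}=\frac1{20}$. It leads to $s_i$ or $z$ with probability at most $\frac15$, and otherwise it returns the play to $a_i$. The play from $a_1$ therefore ends in $p_1$ or $p_2$ with probability at least
$$\frac{1/20}{1/20+1/5}=\frac15.$$
The two payoffs sum to $3/4$ at these terminals, and to at most $3/2$ at $s_1$, $s_2$ and $z$. Hence
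$$u_1(a_1)+u_2(a_1)\le\frac15\cdot\frac34+\frac45\cdot\frac32=\frac{27}{20},$$
which contradicts (2). ∎
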